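# A short proof of the maximum-entropy dichotomy for bilinear moment constraints on the quadrant

Claude

*Autonomous unpublished manuscript*

**Abstract:** Among densities on $[0,\infty)^2$ with prescribed means $\mu_1,\mu_2>0$ and product moment $\mathbb E[XY]=C>0$, one of largest entropy need not exist. Aljohani and Alhawiti proved that there is a unique maximizer, of Gibbs form, when $C\le\mu_1\mu_2$, and that for $C>\mu_1\mu_2$ the supremum equals $2+\ln(\mu_1\mu_2)$ and is not attained. We give a short, self-contained proof of the full theorem, based on changes of scale. For $C>\mu_1\mu_2$, two independent exponential variables multiplied by a common two-valued factor meet the constraints exactly and lose arbitrarily little entropy. For $C<\mu_1\mu_2$, rescaling the axes reduces the three moment equations to one scalar equation along an explicit path of densities. The proof uses no duality, no implicit function theorem, and no derivatives of the partition function. The first construction also reproves the same authors' $n$-dimensional non-attainment theorem, in which every prescribed cross-moment exceeds the product of the corresponding means.

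**Keywords:** maximum entropy; Gibbs densities; bilinear moment constraints; scale mixtures; non-attainment

**Mathematics Subject Classification:** 94A17, 62B10, 44A60

## 1. Introduction

A Gibbs density maximizes entropy among all densities that share the moments appearing in its exponent. The difficulty in a maximum-entropy program is therefore to decide whether some Gibbs density has the prescribed moments, and to find the supremum when none does.

Aljohani and Alhawiti [1] answered both questions for two nonnegative variables with prescribed means and product moment. Their main dichotomy [1, Theorem 3.1] says that a maximizer exists exactly when the prescribed covariance is nonpositive, and that a positive covariance leaves the supremum at its value for independent variables. Most of their proof is spent solving the moment equations. This paper shows that changes of scale remove nearly all of that work.

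### Main contributions

(i) We prove the attractive case $C>\mu_1\mu_2$ with an explicit mixture of two product-exponential densities (Section 3.2). Its three moments are correct by construction.

(ii) We prove the repulsive case $0<C<\mu_1\mu_2$ by applying the intermediate value theorem to the scale-invariant ratio $\mathbb E[XY]/(\mathbb E[X]\mathbb E[Y])$ (Section 3.3). The entropy bound already used in (i) shows that this ratio becomes arbitrarily small.

(iii) Using one random factor for each constrained pair, we obtain the $n$-dimensional theorem for purely attractive targets [1, Theorem 7.10] in a few lines (Section 4).

### Scope

The theorems are those of [1], with the same hypotheses and conclusions. The contribution is the proofs, which assume no result of [1]. The damping, truncation, and copositivity theorems of that paper are not treated.

### What was known and what this paper simplifies

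The maximum-entropy principle is due to Jaynes [2]. Ebrahimi, Soofi, and Soyer [3] use the exponential form of a multivariate density to identify it as an entropy maximizer. Non-attainment on unbounded domains is also classical. Dowson and Wragg [4] treat two moments on the half-line, and Cover and Thomas [5, Section 12.3] explain how a small remote perturbation can change a high moment at little cost in entropy. General accounts are given by Junk [6] and by Hauck, Levermore, and Tits [7]; see also [8]. The only earlier proof of the bilinear dichotomy known to us is the one in [1].

Our constructions have antecedents in distribution theory. The Gibbs densities below form the exponential-conditionals family of Arnold and Strauss [9], whose standard parameterization already separates two scales from one interaction parameter (see also [10]). Correlating exponential variables through a common random scale is the shared-environment model of Lindley and Singpurwalla [11]. Fitting two moments with a mixture of two exponentials is a familiar device in queueing theory.

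From [1] we retain the product-exponential upper bound, the use of concavity on a mixture with a rare remote component, and continuation in the coupling with the estimate $\mathbb E[XY]\le 1/t$ [1, (3.16)]. Table 1 lists what is replaced.

**Table 1.** Comparison of the two proofs.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Meeting an attractive target | Existence of a root of a matching equation, then asymptotic localization of that root | A two-valued variable with given mean and variance |
| Matching the means in the repulsive case | Convex minimization for each coupling, with estimates at infinity and at the boundary | Rescaling the axes |
| Matching the product moment | An implicitly defined curve, its regularity, and a Schur-complement formula | Continuity along an explicit line segment |
| Attractive targets in dimension $n$ | Implicit function theorem for all moment equations | A product of independent factors |

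Section 2 records two elementary properties of entropy. Section 3 proves the dichotomy, and Section 4 treats dimension $n$. Section 5 states limitations and conclusions.

## 2. Setup and notation

Let $Q=[0,\infty)^2$. Densities are taken with respect to Lebesgue measure and are identified when they agree almost everywhere. The entropy of a density $g$ is $h(g)=-\int_Q g\ln g$, with $0\ln0=0$. For $\mu_1,\mu_2,C>0$, put

$$
\mathcal F=\{g\text{ a density on }Q:\ \mathbb E_g[X]=\mu_1,\ \mathbb E_g[Y]=\mu_2,\ \mathbb E_g[XY]=C\}.
$$

**Definition 2.1** (Well-posedness). The program $\sup_{g\in\mathcal F}h(g)$ is *well posed* if its value is finite and exactly one density attains it.

By a *Gibbs density* we mean a density

$$
f=Z^{-1}e^{-\varphi},\qquad \varphi(x,y)=\beta_1x+\beta_2y+\beta_3xy,\qquad \beta_1,\beta_2>0,\quad\beta_3\ge0. \tag{2.1}
$$

Since $e^{-\varphi}\le e^{-\beta_1x-\beta_2y}$, the normalizing constant $Z$ and all moments of $f$ are finite. The choice $\varphi=x/a+y/b$, with $Z=ab$, gives the product $\pi_{a,b}$ of the exponential densities with means $a$ and $b$. Its product moment is $ab$ and its entropy is $2+\ln(ab)$.

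The following facts are standard [5].

**Lemma 2.2** (Gibbs' inequality and concavity).

(i) *Let $f$ be as in (2.1), and let $g$ be a density on $Q$ with $\mathbb E_g[\varphi]<\infty$. Then $h(g)$ is defined in $[-\infty,\infty)$ and*
$$
h(g)\le\ln Z+\mathbb E_g[\varphi],
$$
*with equality if and only if $g=f$.*

(ii) *A finite mixture $\sum_kp_kg_k$ of densities with finite entropies has entropy at least $\sum_kp_kh(g_k)$.*

*Proof.* The inequality $\ln u\le u-1$ gives $-g\ln g\le-g\ln f+f-g$ pointwise, with equality exactly where $g=f$. The right side is integrable, with integral $\ln Z+\mathbb E_g[\varphi]$. This proves (i). For (ii), apply the concavity of $-u\ln u$ pointwise and integrate. $\square$

## 3. The dichotomy theorem

**Theorem 3.1** (Aljohani–Alhawiti [1]). *Let $\mu_1,\mu_2,C>0$.*

(a) **Repulsive case.** *If $C<\mu_1\mu_2$, the program is well posed, and its maximizer has the form (2.1) with $\beta_1,\beta_2,\beta_3>0$.*

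(b) **Critical case.** *If $C=\mu_1\mu_2$, the program is well posed, with maximizer $\pi_{\mu_1,\mu_2}$ and value $2+\ln(\mu_1\mu_2)$.*

(c) **Attractive case.** *If $C>\mu_1\mu_2$, then $\sup_{\mathcal F}h=2+\ln(\mu_1\mu_2)$, and no density in $\mathcal F$ attains this value.*

We first record the upper bounds, then prove (c), and finally prove (a) and (b).

### 3.1. The Gibbs family and the upper bounds

The bound in Lemma 2.2 (i) is finite and takes the same value for every $g\in\mathcal F$. Hence

$$
\text{a Gibbs density that belongs to }\mathcal F\text{ is the unique maximizer.} \tag{3.1}
$$

Taking $f=\pi_{a,b}$ in the lemma shows that every density $g$ on $Q$ with means $a,b>0$ satisfies

$$
h(g)\le2+\ln(ab),\qquad\text{with equality only for }g=\pi_{a,b}. \tag{3.2}
$$

### 3.2. Proof of Theorem 3.1 (c)

**Step 1: the bound is not attained.** The density $\pi_{\mu_1,\mu_2}$ has product moment $\mu_1\mu_2\ne C$, so it is not in $\mathcal F$. By (3.2), every $g\in\mathcal F$ has $h(g)<2+\ln(\mu_1\mu_2)$.

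**Step 2: a random change of scale.** Write $C=(1+\delta)\mu_1\mu_2$ with $\delta>0$. For $0<\varepsilon<1$, let

$$
S=\begin{cases}1-\varepsilon&\text{with probability }\delta/(\delta+\varepsilon^2),\\[2pt] 1+\delta/\varepsilon&\text{with probability }\varepsilon^2/(\delta+\varepsilon^2).\end{cases} \tag{3.3}
$$

Then

$$
\mathbb E[S-1]=\frac{-\varepsilon\delta+\varepsilon\delta}{\delta+\varepsilon^2}=0,\qquad
\mathbb E[(S-1)^2]=\frac{\varepsilon^2\delta+\delta^2}{\delta+\varepsilon^2}=\delta .
$$

Average over $S$ to form the two-component mixture $g=\mathbb E[\pi_{S\mu_1,S\mu_2}]$. Its means are $\mu_i\mathbb E[S]=\mu_i$, and its product moment is $\mu_1\mu_2\mathbb E[S^2]=C$. Thus $g\in\mathcal F$. By Lemma 2.2 (ii) and $S\ge1-\varepsilon$,

$$
h(g)\ge\mathbb E\big[2+\ln(S^2\mu_1\mu_2)\big]\ge2+\ln(\mu_1\mu_2)+2\ln(1-\varepsilon).
$$

Letting $\varepsilon\downarrow0$ completes the proof. $\square$

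### 3.3. Proof of Theorem 3.1 (a) and (b)

In case (b) we have $\pi_{\mu_1,\mu_2}\in\mathcal F$, and (3.2) gives the result. Suppose now that $0<C<\mu_1\mu_2$.

**Step 1: matching the moment ratio.** For $0\le t<1$, consider the Gibbs density

$$
f_t(x,y)=Z_t^{-1}\exp\big(-(1-t)(x+y)-txy\big).
$$

By symmetry, its two means have a common value $m_t>0$. Put

$$
\rho(t)=\frac{\mathbb E_{f_t}[XY]}{m_t^2}.
$$

Since $f_0=\pi_{1,1}$, we have $\rho(0)=1$. The function $\rho$ is continuous on $[0,1)$ by dominated convergence, because for $t\le t_0<1$ the unnormalized weight is at most $e^{-(1-t_0)(x+y)}$.

We claim that $\rho(t)\to0$ as $t\uparrow1$. Given $Y=y$, the variable $X$ is exponential with rate $1-t+ty$. Hence, for $0<t<1$,

$$
\mathbb E_{f_t}[XY]=\mathbb E_{f_t}\Big[\frac{Y}{1-t+tY}\Big]\le\frac1t .
$$

For the denominator, the pointwise bound $f_t\le1/Z_t$ and (3.2) give

$$
\ln Z_t\le h(f_t)\le2+\ln(m_t^2).
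$$

Therefore $\rho(t)\le e^2/(tZ_t)$. The claim follows because, by Fatou's lemma,

$$
\liminf_{t\uparrow1}Z_t\ge\int_Qe^{-xy}\,dx\,dy=\int_0^\infty\frac{dy}{y}=\infty .
$$

The intermediate value theorem now gives $t\in(0,1)$ with $\rho(t)=C/(\mu_1\mu_2)$.

**Step 2: a deterministic change of scale.** For this $t$, let $(X,Y)$ have density $f_t$. The pair $(\mu_1X/m_t,\ \mu_2Y/m_t)$ has means $\mu_1,\mu_2$ and product moment $\mu_1\mu_2\rho(t)=C$. Its density has the form (2.1) with

$$
\beta_1=\frac{(1-t)m_t}{\mu_1},\qquad\beta_2=\frac{(1-t)m_t}{\mu_2},\qquad\beta_3=\frac{t\,m_t^2}{\mu_1\mu_2},
$$

all of which are positive. By (3.1), this density is the unique maximizer. $\square$

## 4. Attractive targets in dimension $n$

A common factor with mean one, applied to two coordinates, changes their cross-moment and leaves every mean and every other cross-moment fixed. Several attractive constraints can therefore be met independently of one another.

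**Theorem 4.1** ([1, Theorem 7.10]). *Let $\mu\in(0,\infty)^n$, let $P$ be a nonempty set of two-element subsets of $\{1,\dots,n\}$, and let $C_{ij}>\mu_i\mu_j$ for each $\{i,j\}\in P$. Consider the densities on $[0,\infty)^n$ with $\mathbb E[X_i]=\mu_i$ for all $i$ and $\mathbb E[X_iX_j]=C_{ij}$ for all $\{i,j\}\in P$. The supremum of their entropies is $n+\sum_i\ln\mu_i$, and it is not attained.*

*Proof.* **Upper bound.** The proof of Lemma 2.2 applies unchanged on $[0,\infty)^n$ with $\varphi=\sum_ix_i/\mu_i$. It gives $h(g)\le n+\sum_i\ln\mu_i$ for feasible $g$. Equality would force $g$ to be the product of the exponential densities with means $\mu_i$, which is not feasible.

**Lower bound.** Fix $0<\varepsilon<1$. Take independent variables $S_e$, one for each $e=\{i,j\}\in P$, distributed as in (3.3) with $\delta=C_{ij}/(\mu_i\mu_j)-1$. Put

$$
T_i=\prod_{e\in P:\ i\in e}S_e,\qquad g=\mathbb E\Big[\bigotimes_{i=1}^n\operatorname{Exp}(\text{mean }\mu_iT_i)\Big],
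$$

where an empty product equals $1$. Independence gives $\mathbb E[T_i]=1$. For $e=\{i,j\}\in P$, the product $T_iT_j$ contains $S_e$ twice and every other factor at most once, so

$$
\mathbb E[T_iT_j]=\mathbb E[S_e^2]=\frac{C_{ij}}{\mu_i\mu_j}.
$$

Hence the finite mixture $g$ is feasible. Since $\prod_iT_i=\prod_eS_e^2\ge(1-\varepsilon)^{2|P|}$, concavity yields

$$
h(g)\ge n+\sum_i\ln\mu_i+2|P|\ln(1-\varepsilon).
$$

Let $\varepsilon\downarrow0$. $\square$

## 5. Limitations and conclusions

The longer argument in [1] also shows that the multipliers depend differentiably on $C$ in the repulsive range, which is used there to differentiate the optimal value. That information is not part of Theorem 3.1, and we have not reproved it. Our repulsive argument relies on there being a single scale-invariant ratio to match. It does not address the $n$-dimensional repulsive and mixed programs left open in [1].

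For the dichotomy itself, Gibbs' inequality, concavity, and two changes of scale suffice. A random scale raises the product moment by any prescribed amount at arbitrarily small cost in entropy. A deterministic scale turns a symmetric Gibbs density with the correct moment ratio into the maximizer.
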